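# Approximate Clustering on k-Edge-Colored Graphs in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Max k-colored clustering problem, the vertices of an edge-colored graph must be colored so as to maximize the weight of the edges whose color is shared by both endpoints. The known constant-factor approximations solve a linear programming relaxation, and the best of their ratios is 1/2. We obtain the ratio 1/2 without solving this relaxation. For a graph with $m$ edges, any number of colors and polynomially bounded integer weights, our algorithm always achieves this ratio and runs in expected time $m^{1+o(1)}$. We also determine the weight that the relaxation guarantees at each of its values. If its value is a fraction $\rho$ of the total weight, then a fraction $\Phi(\rho)>\rho/2$ can be matched, where $\Phi$ is the piecewise linear function through the points $(1/j,\,1/(2j-1))$. For an unrestricted number of colors, this is tight at every rational $\rho$. A deterministic algorithm comes within a factor $1-\varepsilon$ of this bound with $O(m\varepsilon^{-2}\log^2(d/\varepsilon))$ arithmetic operations, where $d$ is the chromatic degree. The results extend to hypergraphs of constant rank $r$, with $1/r$ in place of $1/2$ and a corresponding curve.

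## 1 Introduction

Let $G=(V,E)$ be a graph with $m$ edges, in which each edge $e$ has a color $c(e)\in\{1,\dots,k\}$ and a positive integer weight $w_e$. Parallel edges are allowed. A coloring of the vertices *matches* $e$ if all the vertices of $e$ receive the color $c(e)$. The *Max k-colored clustering problem* (Max-k-CC, also called MaxECC) asks for a coloring whose matched edges have the largest total weight, denoted by $OPT$. We write $W$ for the total weight of $E$. The *chromatic degree* $d$ is the largest number of colors on the edges at a single vertex.

The problem was introduced by Angel et al. [5] as a model of information sharing with several categories of information. It is now also used, in its hypergraph form, for clustering categorical data [9,18]. Such instances can be large, and solving a linear program on them can be expensive [12]. We ask how fast the best known ratio can be reached, and how much weight the linear program really guarantees.

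### 1.1 Related Works and Our Contribution

The main theorem of [5] is a $1/e^2$-approximation, obtained by rounding a linear relaxation whose value we denote by $LP$. The ratio was raised to $7/23$ [2], $49/144$ [4], $0.3622$ [3], $154/405$ [9], and recently to $(1-e^{-2})/2\simeq0.43$ [17]. A better ratio follows from earlier work on auctions. Abraham, Babaioff, Dughmi and Roughgarden [1, Theorem 4.1] apply the rounding of Kleinberg and Tardos [13] to bidders with hypergraph valuations. Taking one bidder per color, their algorithm matches an expected weight of at least $LP/r$ when the edges have at most $r$ vertices. Hence the ratio $1/2$ in polynomial time is not new, and we take [1] as our point of comparison.

All these algorithms begin by solving the relaxation, and the bounds given by general solvers for this step are at least quadratic (see [12]). Fast combinatorial algorithms exist for minimizing the unmatched weight [12,18], but their guarantees give no ratio for Max-k-CC. To our knowledge, no constant ratio was known in subquadratic time for unbounded $k$.

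In Section 2, we find a coloring of weight at least $LP/2$ with an expected $O(\log W)$ minimum cut computations per color, each on a network built from the edges of that color only. For polynomially bounded weights the expected time is $m^{1+o(1)}$, and there is no loss of $\varepsilon$ in the ratio. The moves are a simplified form of the expansion moves of Boykov, Veksler and Zabih [6], whose relation to LP rounding is used in [14]. Geometric convergence of random local moves appears in the work of Gupta and Tardos [11] on labeling and of Pettie and Sanders [15] on matching. We combine these ideas with vertex prices, which confine the cost of a move to one color class, and with a stopping rule that certifies the ratio.

In Section 3, we improve the guarantee itself. For graphs, if $\rho=LP/W$ lies between $1/(j+1)$ and $1/j$, we find in deterministic polynomial time a coloring of weight at least

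$$\frac{2j(j+1)\,LP-W}{4j^2-1}.$$

This always exceeds $LP/2$. The case $j=1$ is the factor $4/3$ of Veldt [18] for the unmatched weight. For every $\rho<1/2$, the bound is strictly larger than both $LP/2$ and $(4LP-W)/3$. Up to a factor $1-\varepsilon$, we reach it deterministically with $O(m\varepsilon^{-2}\log^2(d/\varepsilon))$ arithmetic operations and without flow computations. The algorithm uses the multiplicative update with doubling of Cesa-Bianchi, Mansour and Stoltz [8], and a derandomized form of the rounding of [13]. Its analysis uses a dual feasible function, a tool from bin packing [10].

In Section 4, we show that this bound is the exact integrality gap curve of the relaxation when $k$ is unrestricted. This concerns the relaxation only, and we make no claim of computational hardness.

## 2 A 1/2-Approximation in Almost-Linear Time

We treat graphs and hypergraphs together. Fix a constant $r\ge2$, on which the $O(\cdot)$ notation may depend, and assume that every edge has exactly $r$ vertices. Smaller edges can be padded with new vertices, which changes none of $OPT$, $LP$ and $d$. We discard isolated vertices and unused colors.

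Let $E_c$ be the set of edges of color $c$, let $V_c$ be the set of vertices they cover, and let $E_c[S]$ be the set of edges of $E_c$ contained in $S$. Let $C(v)=\{c: v\in V_c\}$. A function applied to a set denotes its sum over that set. The relaxation of [5] can be written as

$$LP=\max_{x\in X}F(x),\qquad F(x)=\sum_{e\in E}w_ez_e(x),\qquad z_e(x)=\min_{v\in e}x_{v,c(e)},$$

where $X$ is the set of nonnegative vectors $(x_{vc})_{v\in V,\,c\in C(v)}$ with $\sum_c x_{vc}\le1$ for every $v$. We have $OPT\le LP\le W$. Setting all variables to $1/d$ shows that $LP\ge W/d$.

Call $M\subseteq E$ *compatible* if any two intersecting edges of $M$ have the same color. Coloring each vertex like the edges of $M$ that contain it matches all of $M$. Given $M$, the *price* $p(v)$ is the total weight of the edges of $M$ containing $v$, so that $p(V)=r\,w(M)$. The *gain* of color $c$ is

$$\gamma_c=\max_{S\subseteq V_c}\big(w(E_c[S])-p(S)\big)\ \ge 0. \tag{1}$$

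The algorithm maintains a compatible set $M$ and an upper bound $U$ on $LP$.

> **Algorithm RE**
>
> Set $M=\emptyset$ and $U=W$.
>
> **While** $r\,w(M)<U$
>
> - Draw $c$ uniformly from $\{0,1,\dots,k\}$.
> - If $c\ge1$, find a set $S$ attaining (1). Remove from $M$ all the edges that meet $S$, and then add $E_c[S]$ to $M$.
> - If $c=0$, compute $\gamma_1,\dots,\gamma_k$ and replace $U$ by $\min\{U,\ r\,w(M)+\sum_{i}\gamma_i\}$.
>
> **End While**
>
> Return a coloring that matches $M$.

The following lemma is used here and again in Section 3.

**Lemma 1.** *Let $x\in X$, let $b$ be a nonnegative function on $E$, and let $q$ be a nonnegative function on $V$. Suppose that $b(E_c[S])\le q(S)+\alpha_c$ for every color $c$ and every set $S=\{v\in V_c:x_{vc}>\theta\}$ with $\theta\in[0,1]$. Then $\sum_e b_ez_e(x)\le q(V)+\sum_c\alpha_c$.*

*Proof.* For a uniform $\theta$, an edge $e\in E_c$ lies in $S$ with probability $z_e(x)$, and a vertex $v\in V_c$ lies in $S$ with probability $x_{vc}$. Take expectations, sum over the colors, and use $\sum_cx_{vc}\le1$. ∎

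**Lemma 2.** *Throughout the execution, $M$ is compatible and $U$ is an integer with $U\ge LP$. An iteration that draws $c\ge1$ increases $w(M)$ by at least $\gamma_c$.*

*Proof.* In such an iteration, the edges that are kept avoid $S$, while the added edges lie in $S$ and have one color. So $M$ stays compatible. The removed weight is at most $p(S)$, so the increase is at least $w(E_c[S])-p(S)=\gamma_c$.

Lemma 1, applied to an optimal $x$ with $b=w$, $q=p$ and $\alpha_c=\gamma_c$, gives $LP\le r\,w(M)+\sum_c\gamma_c$. Hence every value taken by $U$ is an integer upper bound on $LP$. ∎

**Proposition 1.** *The expected number of iterations is at most $(k+1)(\ln W+2)$.*

*Proof.* Let $\Delta=\max\{0,\,U-r\,w(M)\}$. This integer is at most $W$ initially, and the algorithm stops exactly when it reaches $0$. Fix the state before an iteration and let $\gamma=\sum_c\gamma_c$.

Drawing $0$ decreases $\Delta$ by $\max\{0,\Delta-\gamma\}$. By Lemma 2, drawing $c\ge1$ decreases it by at least $\min\{\Delta,\gamma_c\}$. The sum of the decreases over the $k+1$ outcomes is therefore at least

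$$\max\{0,\Delta-\gamma\}+\min\{\Delta,\gamma\}=\Delta .$$

So after $t$ iterations the expectation of $\Delta$ is at most $W(1-\frac1{k+1})^t$. By Markov's inequality, this also bounds the probability that more than $t$ iterations take place. We sum these probabilities over $t\ge0$, bounding the first $\lceil(k+1)\ln W\rceil$ of them by $1$. The remaining ones add up to at most $k+1$. ∎

We use the following result of van den Brand et al. [7]: a maximum flow, and hence a minimum cut, in a directed network with $a$ arcs and integer capacities at most $Z$ can be computed deterministically in time $a^{1+o(1)}\log^{O(1)}(2Z)$.

**Theorem 1.** *Algorithm RE always returns a coloring of weight at least $LP/r$, that is, $LP/2\ge OPT/2$ on graphs. For each color $c$, it computes in expectation at most $2(\ln W+2)$ minimum cuts in networks of size $O(|E_c|)$. Its expected running time is $m^{1+o(1)}\log^{O(1)}(2W)$, whatever the number of colors. For polynomially bounded weights this is $m^{1+o(1)}$.*

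*Proof.* At termination, $r\,w(M)\ge U\ge LP$ by Lemma 2.

Problem (1) is a selection problem, which reduces to a minimum cut [16]. Create a source, a sink, and one node for each element of $E_c$ and of $V_c$. Join the source to each $e$ with capacity $w_e$, each $e$ to each of its vertices with capacity $W+1$, and each vertex $v$ to the sink with capacity $p(v)$. Among the cuts whose source side meets $V_c$ in $S$, the cheapest has capacity $w(E_c)-w(E_c[S])+p(S)$. A minimum cut thus solves (1).

Whether an iteration takes place is decided before its value is drawn. By Proposition 1, each value is therefore drawn at most $\ln W+2$ times in expectation. The network of color $c$ is solved only when $0$ or $c$ is drawn, which gives the number of cuts. Since $\sum_c|E_c|=m$, their total expected cost is as claimed.

For the remaining work, we store at each vertex its price and a doubly linked list of the edges of $M$ containing it. Inserting or removing an edge takes $O(1)$ operations. An iteration with color $c$ inserts at most $|E_c|$ edges, and each removal is charged to the corresponding insertion. The expected total is $O(m\log(2W))$ operations. ∎

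## 3 A Deterministic Algorithm with a Better Guarantee

On $[0,1]$, define

$$f(z)=\frac{z}{r-(r-1)z}.$$

This function is increasing and strictly convex, with $f(0)=0$ and $f(1/j)=1/(r(j-1)+1)$. For an integer $j\ge1$, let $L_j$ be the affine function that agrees with $f$ at $1/(j+1)$ and at $1/j$:

$$L_j(z)=\frac{rj(j+1)\,z-(r-1)}{(r(j-1)+1)(rj+1)}.$$

Define $\Phi$ on $(0,1]$ by $\Phi=L_j$ on $[1/(j+1),1/j]$. Since $f$ is increasing and convex, so is $\Phi$, and

$$\Phi(z)\ge f(z)>z/r,\qquad \Phi(z)\ge L_j(z),\qquad L_j(1/s)\le f(1/s) \tag{2}$$

for all $z\in(0,1]$ and all positive integers $j,s$.

Our goal is a coloring of weight $W\Phi(LP/W)$. A closer count in the analysis of [1] shows that their rounding matches $e$ with probability at least $f(z_e(x))$. We pass from $f$ to $\Phi$ by a transformation of $x$, which appears only in the analysis.

The algorithm has a parameter $\eta\le 1/(7r)$ such that $1/\eta$ is an integer. Put $\lambda=\lceil\log_2(2d)\rceil$ and $\Lambda=\lambda/\eta$. Let $J$ be the least positive integer with $2^{J-2}\ge3rdJ/\eta$, and let $T=3rJ\Lambda/\eta$. Then $J=O(\log(d/\eta))$ and $T=O(\eta^{-2}\log^2(d/\eta))$. Let $D_v$ be the total weight of the edges containing $v$.

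> **Algorithm DR**
>
> **Phase I:**
>
> For each vertex $v$, set $K_v=D_v/d$, $Q_v=0$, and $a_{vc}=1$ for all $c\in C(v)$.
>
> **For** $t=1,\dots,T$
>
> - Set $x^t_{vc}=a_{vc}/\sum_{i\in C(v)}a_{vi}$.
> - Hand each edge $e$ to one vertex $v\in e$ minimizing $x^t_{v,c(e)}$.
> - Let $g^t_{vc}$ be the weight of the edges of color $c$ handed to $v$, and let $P^t_v=\sum_cx^t_{vc}g^t_{vc}$.
> - Multiply each $a_{vc}$ by $1+g^t_{vc}/K_v$, and add $P^t_v$ to each $Q_v$.
> - At each $v$ with $Q_v\ge\Lambda K_v$, double $K_v$, reset $Q_v$ to $0$, and reset all the $a_{vc}$ to $1$.
>
> **End For**
>
> Let $x$ be the average of $x^1,\dots,x^T$, with each entry rounded down to a multiple of $\eta/d$.
>
> **Phase II:**
>
> Set $j=\lfloor W/F(x)\rfloor$, $u_e=w_e\max\{0,L_j(z_e(x))\}$ and $b_e=w_e+(r-1)u_e$.
>
> Order each $V_c$ by nonincreasing $x_{vc}$. All vertices start uncolored.
>
> At any time, $A$ denotes the set of edges $e$ with $u_e>0$ and no colored vertex, and $\pi(v)=\sum_{e\in A:\,v\in e}u_e$.
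>
> **Repeat** $\lceil\eta^{-1}\ln(1/\eta)\rceil$ times the following *pass*:
>
> - For each color $c$ in turn, choose a prefix $S$ of $V_c$, possibly empty, maximizing $b(A\cap E_c[S])-(1-\eta)\pi(S)$. Give color $c$ to the uncolored vertices of $S$.
>
> Color the remaining vertices arbitrarily.

### 3.1 The Fractional Solution

The quantities $g^t_{vc}$ can be much larger than what $v$ collects on average, so an error bound in terms of their range would be too weak. The next lemma holds for all truncation levels $B$ at once, and this lets us choose $B$ from an optimal solution.

**Lemma 3.** *For every vertex $v$, every $c\in C(v)$ and every $B\ge0$,*

$$\sum_{t=1}^T\min\{g^t_{vc},B\}\le(1+2\eta)\sum_{t=1}^TP^t_v+\frac{\lambda D_v}{d}+3J\Lambda B .$$

*Proof.* An *epoch* is a maximal sequence of rounds that use the same value $K$ of $K_v$. Suppose that there are $n\ge2$ epochs. In epoch $n-1$ the counter $Q_v$ reached $\Lambda2^{n-2}D_v/d$. Since $P^t_v\le D_v$ in every round, we get $2^{n-2}\le Td/\Lambda\le2^{J-2}$. So there are at most $J$ epochs.

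Fix an epoch and let $I$ be the set of its rounds other than the last. Then $\sum_{t\in I}P^t_v<\Lambda K$. The sum $\sum_ia_{vi}$ starts at a value at most $d$, is multiplied by $1+P^t_v/K$ in round $t$, and is always at least $a_{vc}$. Hence

$$\sum_{t\in I}\ln(1+g^t_{vc}/K)\le\lambda+\frac1K\sum_{t\in I}P^t_v .$$

For $0\le h\le B$ we have $\ln(1+h/K)\ge h/(K+h)\ge h/(K+B)$. Taking $h=\min\{g^t_{vc},B\}$ yields

$$\sum_{t\in I}\min\{g^t_{vc},B\}\le(K+B)\Big(\lambda+\frac1K\sum_{t\in I}P^t_v\Big)\le\sum_{t\in I}P^t_v+\lambda K+(\lambda+\Lambda)B .$$

The last round of the epoch adds at most $B$, and $\lambda+\Lambda+1\le3\Lambda$.

It remains to sum $\lambda K$ over the epochs. The first epoch has $K=D_v/d$. In any later epoch, $K$ is at most $2/\Lambda$ times the sum of the $P^t_v$ over the preceding epoch. The total is thus at most $\lambda D_v/d+2\eta\sum_tP^t_v$. ∎

**Proposition 2.** *Phase I produces $x\in X$ with $F(x)\ge(1-5\eta)LP$.*

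*Proof.* Each edge is handed to a vertex attaining $z_e(x^t)$, so $\sum_vP^t_v=F(x^t)$.

Let $x^*$ be optimal and let $z^*_e=z_e(x^*)$. Define $B_{vc}\ge0$ by

$$x^*_{vc}B_{vc}=\sum_{e\in E_c:\,v\in e}w_ez^*_e .$$

If $x^*_{vc}=0$, the right side vanishes and we take $B_{vc}=0$. Note that $\sum_{v,c}x^*_{vc}B_{vc}=r\,LP$.

Consider the sum of $w_ez^*_e$ over the edges of color $c$ handed to $v$ in round $t$. It is at most $x^*_{vc}B_{vc}$ by definition. It is also at most $x^*_{vc}g^t_{vc}$, because $z^*_e\le x^*_{vc}$. Summing over $v$, $c$ and $t$, and applying Lemma 3, we obtain

$$T\cdot LP\le\sum_{v,c}x^*_{vc}\sum_t\min\{g^t_{vc},B_{vc}\}\le(1+2\eta)\sum_tF(x^t)+\frac{\lambda rW}{d}+3rJ\Lambda\,LP .$$

Since $W/d\le LP$ and $\lambda r\le3rJ\Lambda=\eta T$, each of the last two terms is at most $\eta T\cdot LP$. The average of the $F(x^t)$ is therefore at least $\frac{1-2\eta}{1+2\eta}LP\ge(1-4\eta)LP$. As $F$ is concave, the average of the $x^t$ has at least this value. Rounding down costs at most $\eta W/d\le\eta\,LP$. ∎

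### 3.2 The Rounding

The three lemmas below hold when Phase II is run with any $x\in X$ such that $F(x)>0$, and with any $\eta\in(0,1/r)$.

The inverse $f^{-1}(y)=ry/(1+(r-1)y)$ is increasing and concave on $[0,1]$. Since $L_j$ is increasing and $L_j(1)\le1$, we can define a nondecreasing map $\tau:[0,1]\to[0,1]$ by

$$\tau(z)=f^{-1}\big(\max\{0,L_j(z)\}\big).$$

**Lemma 4.** *The vector $y$ given by $y_{vc}=\tau(x_{vc})$ belongs to $X$. Moreover, $b_ez_e(y)=ru_e$ for every edge $e$.*

*Proof.* Fix $v$, and suppose that exactly $s\ge1$ colors satisfy $L_j(x_{vc})>0$. The other colors have $y_{vc}=0$. The mean $\bar x$ of these $s$ entries of $x$ is at most $1/s$, so (2) gives $0<L_j(\bar x)\le L_j(1/s)\le f(1/s)$. By Jensen's inequality,

$$\sum_cy_{vc}\le s\,f^{-1}(L_j(\bar x))\le s\cdot\frac1s=1 .$$

Since $\tau$ is nondecreasing, $z_e(y)=\tau(z_e(x))$, and so $u_e=w_ef(z_e(y))$. By the definition of $f$, this reads $w_ez_e(y)=u_e\big(r-(r-1)z_e(y)\big)$, which is the second claim. ∎

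**Lemma 5.** *Each step of a pass matches new edges whose weight is at least $1-r\eta$ times the decrease of $u(A)$ in that step.*

*Proof.* Let $S$ be the prefix chosen for color $c$. Let $N=A\cap E_c[S]$, and let $R$ be the set of the other edges of $A$ that meet $S$. The step matches $N$ and removes exactly $N\cup R$ from $A$. The empty prefix has value $0$, so

$$w(N)+(r-1)u(N)=b(N)\ge(1-\eta)\pi(S)\ge(1-\eta)\big(r\,u(N)+u(R)\big).$$

Hence $w(N)\ge(1-r\eta)u(N)+(1-\eta)u(R)\ge(1-r\eta)\,u(N\cup R)$. ∎

**Lemma 6.** *Each pass multiplies $u(A)$ by at most $1-\eta$.*

*Proof.* Let $A^0$ and $\pi^0$ be the values of $A$ and $\pi$ at the start of the pass, and let $A^1$ be the value of $A$ at its end. We claim that, for every color $c$ and every prefix $S'$ of $V_c$,

$$b(A^1\cap E_c[S'])\le(1-\eta)\pi^0(S'). \tag{3}$$

Let $S$ be the prefix chosen for $c$ in this pass, and let $A,\pi$ be the values at the moment of that choice. If $S'\subseteq S$, all the vertices of $S'$ are colored at the end of the pass, and the left side of (3) is $0$. Otherwise $S\subset S'$. The edges of $A^1$ belong to $A$ and avoid $S$, so the choice of $S$ gives

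$$b(A^1\cap E_c[S'])\le b(A\cap E_c[S'])-b(A\cap E_c[S])\le(1-\eta)\big(\pi(S')-\pi(S)\big).$$

This is at most $(1-\eta)\pi^0(S')$, because $\pi$ never increases.

Since $\tau$ is nondecreasing, every set $\{v\in V_c:y_{vc}>\theta\}$ is a prefix. By (3), we can apply Lemma 1 to $y$, with $b$ set to zero outside $A^1$, with $q=(1-\eta)\pi^0$ and with $\alpha_c=0$. Together with Lemma 4, this gives

$$r\,u(A^1)=\sum_{e\in A^1}b_ez_e(y)\le(1-\eta)\pi^0(V)=(1-\eta)\,r\,u(A^0).\qquad∎$$

**Theorem 2.** *There are deterministic algorithms with the following guarantees.*

*(a) A coloring of weight at least $W\Phi(LP/W)$ is found in polynomial time.*

*(b) For any $\varepsilon\in(0,1/2]$, a coloring of weight at least $(1-\varepsilon)W\Phi(LP/W)$ is found with $O(m\varepsilon^{-2}\log^2(d/\varepsilon))$ arithmetic operations, on numbers of $(\varepsilon^{-1}\log(2W))^{O(1)}$ bits.*

*Proof.* At the start of Phase II, $u(A)=u(E)$. Since $L_j$ is affine and $F(x)/W\in[1/(j+1),1/j]$,

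$$u(E)\ge\sum_ew_eL_j(z_e(x))=WL_j(F(x)/W)=W\Phi(F(x)/W). \tag{4}$$

(a) Compute an optimal $x$ by linear programming. Choose $\eta\in(0,1/r)$ with $(1-r\eta)u(E)>\lceil u(E)\rceil-1$. Such an $\eta$ exists with polynomially many bits. Run passes of Phase II until $A$ is empty. By Lemma 6, each pass removes at least one edge from $A$, so at most $m$ passes are needed. By Lemma 5, the matched weight is at least $(1-r\eta)u(E)$. Being an integer, it is at least $u(E)$, and (4) concludes.

(b) Run DR with $\eta=1/\lceil7r/\varepsilon\rceil$. By Lemma 6, $u(A)\le\eta\,u(E)$ after the last pass. By Lemma 5 and (4), the matched weight is at least

$$(1-r\eta)(1-\eta)\,W\Phi(F(x)/W).$$

Let $\rho=LP/W$, choose $i$ with $\rho\in[1/(i+1),1/i]$, and let $\sigma$ be the slope of $L_i$. As $L_i(0)<0$, the quotient $\sigma z/L_i(z)$ decreases on this interval. At its left end it equals $ri/(r(i-1)+1)\le r$. Thus $\sigma\rho\le r\Phi(\rho)$. By Proposition 2 and (2),

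$$\Phi(F(x)/W)\ge L_i((1-5\eta)\rho)=\Phi(\rho)-5\eta\sigma\rho\ge(1-5r\eta)\Phi(\rho).$$

The total relative loss is at most $(6r+1)\eta\le\varepsilon$.

Each of the $T$ rounds of Phase I takes $O(m)$ operations. The entries of $x$ take at most $d/\eta+1$ values and $d\le m$, so one bucket sort orders all the sets $V_c$ with $O(m/\eta)$ operations. In Phase II, attach each edge of $E_c$ to its last vertex in the order of $V_c$. One scan then evaluates all the prefixes with $O(|E_c|)$ operations, so a pass costs $O(m)$. Each edge leaves $A$ at most once, so maintaining $A$ and $\pi$ costs $O(m)$ in total.

Finally, within an epoch the numbers $a_{vc}$ at a vertex are products of at most $T$ fractions with a common denominator. It follows that all the numbers in Phase I have $O(T^2\log(W/\eta))$ bits. In Phase II we have $j\le2d$, and the $u_e$ have a common denominator of $O(\log(d/\eta))$ bits. As $d\le W$, the bound on the lengths follows. ∎

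**Corollary 1.** *On graphs, Max-k-CC has a deterministic $(1/2-\varepsilon)$-approximation using $O(m\varepsilon^{-2}\log^2(d/\varepsilon))$ arithmetic operations. It also has a deterministic $(1/2+1/(8d))$-approximation using $O(md^2\log^2(2d))$ arithmetic operations.*

*Proof.* With $\rho=LP/W\ge1/d$, inequality (2) gives $W\Phi(\rho)\ge LP/(2-\rho)\ge\frac{d}{2d-1}LP$. Apply Theorem 2(b), taking $\varepsilon=1/(4d)$ for the second statement. ∎

## 4 The Integrality Gap

In this section we show that $\Phi$ cannot be replaced by a larger function of $LP/W$ in Theorem 2.

For $j\ge2$ and large $k$, define an instance $H_{j,k}$ with unit weights. Its vertices are the $j$-element subsets of $\{1,\dots,k\}$. Any $r$ distinct vertices whose common intersection is exactly $\{c\}$ form an edge of color $c$. There are no parallel edges. For $j=2$ and $k=r+1$, this construction gives the gap instance of [18]. Let $H_{1,k}$ consist of a single edge.

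**Lemma 7.** *For fixed $j$ and $k\to\infty$, the instance $H_{j,k}$ satisfies $LP=W/j$ and $OPT\le(f(1/j)+o(1))W$.*

*Proof.* The case $j=1$ is immediate, so let $j\ge2$. The chromatic degree is $j$, and hence $LP\ge W/j$. By symmetry, for every vertex $v$ and every $c\in v$, the number of edges of color $c$ at $v$ has the same value $\kappa$. Thus $W=\kappa j|V|/r$. Bounding each minimum $z_e(x)$ by the corresponding average gives $F(x)\le\kappa|V|/r=W/j$.

Each $V_c$ has $n=\binom{k-1}{j-1}$ vertices. Two distinct random members of $V_c$ share an element other than $c$ with probability at most $(j-1)^2/(k-1)$. Therefore $W=(1-o(1))\,k\binom nr$.

Consider a coloring, and let $q_cn$ be the number of vertices of $V_c$ with color $c$. It matches at most $\sum_c\binom{q_cn}{r}\le\binom nr\sum_cq_c^r$ edges. By symmetry, we may assume $q_1\ge\dots\ge q_k$.

The number of vertices with smallest element $c$ is $\beta_cn$, where

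$$\beta_c=\binom{k-c}{j-1}\Big/\binom{k-1}{j-1}\le\Big(\frac{k-c}{k-1}\Big)^{j-1}.$$

The vertices counted by $q_1,\dots,q_s$ are distinct, and each contains an element at most $s$. So $\sum_{c\le s}(\beta_c-q_c)\ge0$ for every $s$. Convexity and summation by parts now give

$$\sum_c(\beta_c^r-q_c^r)\ge r\sum_cq_c^{r-1}(\beta_c-q_c)\ge0,$$

since the factors $q_c^{r-1}$ are nonnegative and nonincreasing. Consequently,

$$\sum_cq_c^r\le\sum_{c=1}^k\Big(\frac{k-c}{k-1}\Big)^{r(j-1)}\le1+\frac{k-1}{r(j-1)+1}=1+(k-1)f(1/j).$$

Multiplying by $\binom nr$ and dividing by $W$ completes the proof. ∎

**Theorem 3.** *For every $r\ge2$ and every rational $\rho\in(0,1]$, the infimum of $OPT/W$ over all instances with $LP=\rho W$, with any number of colors, is exactly $\Phi(\rho)$. The same holds for instances without parallel edges.*

*Proof.* Theorem 2(a) shows that the infimum is at least $\Phi(\rho)$.

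For the converse, write $\rho=\alpha/j+(1-\alpha)/(j+1)$ with a rational $\alpha\in[0,1]$. Take the disjoint union of $H_{j,k}$ and $H_{j+1,k}$. Multiply their weights by integers so that they carry the fractions $\alpha$ and $1-\alpha$ of the total weight, omitting a part whose fraction is zero. Both $LP$ and $OPT$ are additive over the two parts. By Lemma 7, $LP=\rho W$ and

$$OPT/W\le\alpha f(1/j)+(1-\alpha)f(1/(j+1))+o(1)=\Phi(\rho)+o(1).\qquad∎$$
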